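# Sharp limits to an entropy-free Donsker theorem for conditional empirical measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bobbia, Dombry and Varron proved Donsker and bootstrap theorems, under a uniform entropy condition, for random measures that are empirical measures of size $k_n$ given an exogenous variable. We ask when these theorems extend to every countable, uniformly bounded class that is Donsker for the deterministic setwise limit of the sampling laws. If these laws are atomless and form a family of bounded dimension, the extension holds if and only if they are dominated by multiples of their limit, up to a mass $o(k_n^{-1/2})$. In dimension $d_n\to\infty$ with $d_n=o(k_n)$, the undominated mass must be $O(\sqrt{d_n/k_n})$, and this order is attained. We deduce exact conditions for nearest neighbor rules with an atomless response, and for heavy-tailed peaks over threshold under the von Mises condition. Finally, for any intermediate sequence $k_n$, we build a singular heavy-tailed law for which the extension holds with order statistic thresholds and fails with deterministic ones.

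## 1 Introduction and results

Throughout, $(\mathfrak X,\mathcal X)$ is a measurable space with a countably generated $\sigma$-algebra. We write $Q(f):=\int f\,dQ$ and $\|z\|_{\mathcal F}:=\sup_{f\in\mathcal F}|z(f)|$, and we identify sets with their indicators. For probability measures $Q,Q'$ and $M\ge1$, the quantity
$$e_M(Q\mid Q'):=\sup_{A\in\mathcal X}\big(Q(A)-MQ'(A)\big)$$
is the mass of $Q$ that is not dominated by $MQ'$. In particular $e_1$ is the total variation distance.

Many statistics use only the $k_n$ largest observations, or the $k_n$ nearest neighbors of a point. Given the threshold, these observations form an i.i.d. sample whose law depends on the threshold. Bobbia, Dombry and Varron [1] made this property the basis of a general model. Building on Sheehy and Wellner [9], they proved a Donsker theorem and a bootstrap theorem for classes $\mathcal F$ with a finite uniform entropy integral. That condition requires $\mathcal F$ to be small under every law, and for classes of sets it amounts to the VC property. In this article we study when it is enough that $\mathcal F$ be Donsker for the limit law alone.

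Several sufficient conditions are known. The Donsker property of a bounded class is preserved along Hellinger differentiable sequences of laws [10, Theorem 3.10.12]. Varron [11] and Portier [8] proved Donsker theorems under bracketing conditions that hold uniformly over the sampling laws, and both verify them by a bounded comparison with a fixed measure. The closest result is due to Lin and Han [6, Theorem 2.3 and Corollary 2.4]. They show that asymptotic equicontinuity passes to random sampling laws whose density with respect to a reference law has a stochastically bounded supremum. Their converse [6, Theorem 2.5] concerns the class. We know of no earlier matching necessary condition on the sampling laws.

Our main results are such necessary conditions. They depend on how much randomness the exogenous variable carries, because that randomness can compensate for a lack of domination.

### 1.1 The probabilistic model

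Let $\{\mathbf P_u,\ u\in E\}$ be a Markov kernel from a separable metric space $E$ to $\mathfrak X$, and let $k_n\to\infty$. We consider random pairs $(\mathbb P_n,\mathbf U_n)$ as in [1].

**Conditional empirical measure (CEM) assumption.** Given $\mathbf U_n=u$, the measure $\mathbb P_n$ is distributed as the empirical measure of $k_n$ independent draws from $\mathbf P_u$.

We also assume throughout that, for a deterministic probability measure $P$,
$$\mathbf P_{\mathbf U_n}(A)\to P(A)\ \text{ in probability, for each }A\in\mathcal X. \tag{1}$$

Our lower bounds involve the number of essentially different values of $\mathbf P_{\mathbf U_n}$. Let $d_n\ge1$ be integers with $d_n=o(k_n)$.

**Dimension assumption $\mathrm{Dim}(d_n)$.** There is an integer $C\ge1$ with the following property. For every $\theta>0$ and all large $n$, some set $\mathcal Q_n$ of at most $(k_n/d_n)^{Cd_n}$ atomless probability measures satisfies
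$$\Pr\Big(\min_{Q\in\mathcal Q_n}\big[e_C(\mathbf P_{\mathbf U_n}\mid Q)+e_C(Q\mid \mathbf P_{\mathbf U_n})\big]>\theta\sqrt{d_n/k_n}\Big)\le\theta. \tag{2}$$
We write $\mathrm{Dim}(1)$ when $d_n\equiv1$. We write $\mathrm{Dim}(0)$ when, in addition, $\#\mathcal Q_n$ can be taken bounded in $n$ for each $\theta$.

**Examples:** Suppose that the $\mathbf P_u$ are atomless. Taking nets, one sees that $\mathrm{Dim}(1)$ holds if $\mathbf U_n$ is stochastically bounded in $\mathbb R^p$ and the kernel is Hölder in total variation. Likewise, $\mathrm{Dim}(d_n)$ holds if $\mathbf U_n$ lies in a $d_n$-dimensional unit ball on which the kernel is Lipschitz with a fixed constant. The models of Sections 2.1 and 2.2 satisfy $\mathrm{Dim}(0)$.

### 1.2 Indexing by a Donsker class

Fix a probability measure $\lambda$ such that $P\le c_0\lambda$ for some constant $c_0$. The main case is $\lambda=P$. A class of measurable functions is called **admissible** if it is countable, uniformly bounded and $\lambda$-Donsker. The $P$-Brownian bridge $\mathbb G_P$ is tight on such a class (see Section 3.1).

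Let $\hat{\mathbb P}_n$ be the empirical measure of $k_n$ independent draws from $\mathbb P_n$, and let $\hat{\mathbb E}$ denote expectation over these draws. Put
$$\mathbb G_n:=\sqrt{k_n}\,(\mathbb P_n-\mathbf P_{\mathbf U_n}),\qquad \hat{\mathbb G}_n:=\sqrt{k_n}\,(\hat{\mathbb P}_n-\mathbb P_n).$$
The conclusions of Theorems 2 and 3 in [1] then read
$$\mathbb G_n\xrightarrow{d}\mathbb G_P\ \text{ in }\ell^\infty(\mathcal F), \tag{D}$$
$$\sup_{\phi\in BL_1}\big|\hat{\mathbb E}\phi(\hat{\mathbb G}_n)-\mathbb E\phi(\mathbb G_P)\big|\to0\ \text{ in outer probability}. \tag{B}$$
Here $BL_1$ is the set of $1$-Lipschitz maps from $\ell^\infty(\mathcal F)$ to $[-1,1]$.

### 1.3 A Donsker theorem and its converse

The relevant condition is
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\Big(\sqrt{k_n}\,e_M(\mathbf P_{\mathbf U_n}\mid\lambda)>\eta\Big)=0\quad\text{for each }\eta>0. \tag{3}$$

**Theorem 1 (a Donsker and bootstrap theorem)** *Assume CEM, (1) and (3). Then (D) and (B) hold for every admissible class.*

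This is the easy half. It adds a remainder term and the bootstrap to the domination principle of [6]. Our first main result shows that, in bounded dimension, nothing more is possible.

**Theorem 2 (a converse theorem)** *Assume CEM, (1) and $\mathrm{Dim}(1)$. If (3) fails, then (D) and (B) both fail for some admissible class of sets $\mathcal F$. Under $\mathrm{Dim}(0)$ this class can be chosen so that*
$$\int_0^1\sqrt{\log N_{[\,]}(\delta,\mathcal F,L^2(\lambda))}\,d\delta<\infty, \tag{4}$$
*where $N_{[\,]}$ denotes the bracketing number.*

**Remark 1:** Under $\mathrm{Dim}(1)$, condition (3) is therefore equivalent to the validity of (D) for all admissible classes, and also to that of (B).

**Remark 2:** Suppose that $\mathbf U_n\to u_0$ in probability, and that $\mathbf P_u\to\mathbf P_{u_0}=P$ in total variation as $u\to u_0$. Then the class in Theorem 2 satisfies every hypothesis of [1, Theorems 2 and 3] except the uniform entropy condition.

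### 1.4 A lower bound in growing dimension

**Theorem 3 (a bound on the undominated mass)** *Assume CEM, (1) and $\mathrm{Dim}(d_n)$. Unless*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\Big(e_M(\mathbf P_{\mathbf U_n}\mid\lambda)>M\sqrt{d_n/k_n}\Big)=0, \tag{5}$$
*there is an admissible class for which (D) and (B) both fail.*

**Theorem 4 (sharpness of the bound)** *Let $d_n\to\infty$ with $d_n=o(k_n)$, and let $P=\lambda$ be the Lebesgue measure on $[0,1[$. There is a model satisfying CEM, (1) and $\mathrm{Dim}(d_n)$ in which (D) and (B) hold for every admissible class, although*
$$e_M(\mathbf P_{\mathbf U_n}\mid\lambda)\sim\sqrt{d_n/k_n}\quad\text{for every }M\ge1.$$

**Remark 3:** The largest tolerable undominated mass is thus $o(k_n^{-1/2})$ in bounded dimension, and of exact order $\sqrt{d_n/k_n}$ in growing dimension. In particular Theorem 2 extends to no sequence $d_n\to\infty$, however slow. Condition (5) is only necessary: we give no characterization in growing dimension.

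## 2 Some statistical applications

In this section $(k_n)$ is intermediate, that is, $k_n\to\infty$ and $k_n/n\to0$.

### 2.1 Concomitants and the nearest neighbor rule

Let $(X_i,U_i)$ be i.i.d. copies of $(X,U)$, with $U$ uniform on $[0,1]$. Let $\mathbb P_n$ be the empirical measure of the $X_i$ attached to the $k_n$ largest $U_i$. By [1, Proposition 2.2], CEM holds with $\mathbf U_n:=U_{n-k_n:n}$ and with $\mathbf P_u$ the law of $X$ given $U>u$. For the nearest neighbors of a point $z$ among covariates $Z_i$, one takes for $U$ the randomized probability transform of $-\|Z-z\|$.

**Proposition 2.1** *Assume (1), and that the law of $X$ is atomless. Put $v_n(t):=(k_n+t\sqrt{k_n})/n$. If*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sqrt{k_n}\,e_M(\mathbf P_{1-v_n(t)}\mid\lambda)=0\quad\text{for each }t>0, \tag{6}$$
*then (D) and (B) hold for every admissible class. Otherwise both fail for an admissible class of sets satisfying (4).*

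**Example:** Let $X=Z+N$, with $Z$ uniform on $[-1,1]$ and $N$ independent of $Z$. Take $z=0$, and let $\lambda=P$ be the law of $N$. If $N$ is uniform on $[0,1]$, then (6) is equivalent to $k_n=o(n^{2/3})$. If $N$ is standard Gaussian, then it is equivalent to $k_n=O(n/\sqrt{\log n})$.

The freedom in choosing $\lambda$ shows that it is not enough to assume a bracketing condition under each law of the model separately.

**Corollary 1** *For every intermediate sequence, there are a model as above and a countable class of sets with the following properties. The laws $\mathbf P_u$ tend to $P$ in total variation as $u\to1$. The class has a finite bracketing integral under $P$ and under every $\mathbf P_u$. Both (D) and (B) fail.*

### 2.2 Peaks over threshold

Let $Y_1,\dots,Y_n$ be i.i.d. and positive, with continuous survival function $\bar F$. Consider
$$\mathbb P_n:=\frac1{k_n}\sum_{i=1}^{k_n}\delta_{\log(Y_{n-i+1:n}/Y_{n-k_n:n})}. \tag{7}$$
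Here CEM holds with $\mathbf U_n:=\log Y_{n-k_n:n}$ and with $\mathbf P_t$ the law of $\log Y-t$ given $\log Y>t$.

**Proposition 2.2** *Let $\bar F(y)=y^{-\alpha}\ell(y)$ with $\alpha>0$. Assume the von Mises condition: $\ell$ is eventually continuously differentiable and $y\ell'(y)/\ell(y)\to0$. Let $\lambda=P$ be the exponential law with rate $\alpha$, and define $y_n$ by $\bar F(y_n)=k_n/n$. If*
$$\limsup_{n\to\infty}\ \sup_{1\le x\le k_n^{1/(2\alpha)}}\frac{\ell(xy_n)}{\ell(y_n)}<\infty, \tag{8}$$
*then (D) and (B) hold for every admissible class. Otherwise both fail for an admissible class of sets satisfying (4).*

Since $\log y_n\sim\alpha^{-1}\log(n/k_n)$, condition (8) takes the following forms.

| $\ell(y)$ for large $y$ | Condition (8) |
|---|---|
| has a finite positive limit, or is nonincreasing | always true |
| $(\log y)^a$, with $a>0$ | $\limsup \log k_n/\log n<1$ |
| $\exp((\log y)^\beta)$, with $0<\beta<1$ | $\log k_n=O((\log n)^{1-\beta})$ |

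These restrictions do not come from a bias, since $\mathbb G_n$ is centered at $\mathbf P_{\mathbf U_n}$.

### 2.3 Random versus deterministic thresholds

It is observed in [1, Section 2.2] that an order statistic threshold can give a smaller limit process than a deterministic one. For some other estimators the two limits coincide [2]. Our last result shows that the choice can decide whether an entropy-free theorem holds at all.

**Proposition 2.3** *Let $(k_n)$ be intermediate, and let $\lambda=P$ be the standard exponential law. There is a continuous law, singular with respect to the Lebesgue measure, such that $y\bar F(y)=1+O(y^{-b})$ for every $b>0$ and the following hold.*

1. *The law of (7) is at total variation distance $o(1)$ from that of the empirical measure of $k_n$ independent draws from $P$.*
2. *For every admissible class, (D) and (B) hold, and $\sqrt{k_n}\,\|\mathbf P_{\mathbf U_n}-P\|_{\mathcal F}\to0$ in probability.*
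3. *Let $(t_n)$ be any deterministic sequence, and let $\mathbb P_n^{loc}$ be the empirical measure of the positive values among the $\log Y_i-t_n$. For some admissible class of sets, almost surely on the event that such values exist,*
$$\|\mathbb P_n^{loc}-\mathbf P_{t_n}\|_{\mathcal F}=\|\mathbb P_n^{loc}-P\|_{\mathcal F}=1.$$

Here $e_M(\mathbf P_t\mid P)=1$ for all $t$ and $M$. The dimension assumption therefore cannot be removed from Theorems 2 and 3, even for the measures (7).

## 3 Proofs related to Section 1

We drop the index $n$ from $k_n$ and $d_n$ when no confusion can arise.

### 3.1 Two preliminary lemmas

Let $\xi_1,\xi_2,\dots$ be i.i.d., each the difference of two independent Poisson$(1/2)$ variables. Note that $\mathbb E|\xi_1|\le\mathbb E\xi_1^2=1$. For $X_i$ i.i.d. with law $Q$ and independent of the $\xi_i$, put
$$R_m(Q,\mathcal H):=\mathbb E\Big\|\sum_{i=1}^m\xi_i\delta_{X_i}\Big\|_{\mathcal H}.$$
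This quantity is nondecreasing and subadditive in $m$.

In proofs of positive results we normalize $\mathcal F$ to be bounded by $1$. We write
$$\mathcal F_\delta:=\{f-g:\ f,g\in\mathcal F,\ \lambda((f-g)^2)<\delta^2\}.$$
We use two standard facts, which underlie the bootstrap theorem of Giné and Zinn [4]. First, an admissible class is totally bounded in $L^2(\lambda)$ and satisfies
$$\lim_{\delta\to0}\limsup_{m\to\infty}m^{-1/2}R_m(\lambda,\mathcal F_\delta)=0. \tag{9}$$
This follows from [10, Corollary 2.3.12, Lemmas 2.3.6 and 2.9.1], since omitting the centering costs at most $\delta$. Second, symmetrization and Poissonization [10, Lemmas 2.3.1, 2.9.1 and 3.6.6] give a universal constant $C_0$ such that
$$\mathbb E\big(\|\mathbb G_n\|_{\mathcal F_\delta}+\|\hat{\mathbb G}_n\|_{\mathcal F_\delta}\,\big|\,\mathbf U_n\big)\le C_0\,k^{-1/2}R_k(\mathbf P_{\mathbf U_n},\mathcal F_\delta). \tag{10}$$

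**Lemma 3.1** *If $\mathcal H$ is countable and bounded by $2$, then for all $Q$, $k$ and $M\ge1$,*
$$R_k(Q,\mathcal H)\le MR_k(\lambda,\mathcal H)+2k\,e_M(Q\mid\lambda).$$

**Proof:** Write $Q\wedge M\lambda=\sigma Q=M\tau\lambda$, with densities $0\le\sigma,\tau\le1$. Keep each $X_i$ with probability $\sigma(X_i)$. A term is discarded with probability $e_M(Q\mid\lambda)$, so the discarded terms contribute at most $2k\,e_M(Q\mid\lambda)$.

Next keep each remaining term independently with probability $1/M$. By Jensen's inequality, the expected norm before this second thinning is at most $M$ times the expected norm after it. The twice thinned sum has the law of the sum over a $\lambda$-sample thinned with probability $\tau$. Since the $\xi_i$ are centered, its expected norm is at most $R_k(\lambda,\mathcal H)$. $\square$

Taking $Q=P$ and $M=c_0$ shows that admissible classes are $P$-Donsker, and that $\mathbb G_P$ has $L^2(\lambda)$-uniformly continuous paths.

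**Lemma 3.2** *Assume CEM and (1). Then (D) and (B) hold for an admissible class as soon as, for each $\eta>0$,*
$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr\big(R_k(\mathbf P_{\mathbf U_n},\mathcal F_\delta)>\eta\sqrt k\big)=0. \tag{11}$$

**Proof:** By uniform approximation, (1) extends to bounded measurable $f$. Also $\mathbb P_n(f)-\mathbf P_{\mathbf U_n}(f)\to0$ in probability. Hence the covariance matrices of a finite subclass under $\mathbf P_{\mathbf U_n}$ and under $\mathbb P_n$ converge in probability to the one under $P$. Apply Lindeberg's theorem along almost surely convergent subsequences. The finite dimensional laws of $\mathbb G_n$ given $\mathbf U_n$, and of $\hat{\mathbb G}_n$ given $\mathbb P_n$, then converge in probability to those of $\mathbb G_P$ for the bounded Lipschitz distance.

Let $\pi_\delta$ map each $f\in\mathcal F$ to a point of a finite subclass at $L^2(\lambda)$-distance less than $\delta$. For $\phi\in BL_1$ we have $|\phi(z)-\phi(z\circ\pi_\delta)|\le2\wedge\|z\|_{\mathcal F_\delta}$. For $z=\mathbb G_n$ or $\hat{\mathbb G}_n$, the expectation of this bound vanishes as $n\to\infty$ and then $\delta\to0$, by (10) and (11). For $z=\mathbb G_P$ it vanishes by path continuity. The triangle inequality gives (D) and (B). $\square$

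### 3.2 Proof of Theorem 1

By Lemma 3.1,
$$k^{-1/2}R_k(\mathbf P_{\mathbf U_n},\mathcal F_\delta)\le Mk^{-1/2}R_k(\lambda,\mathcal F_\delta)+2\sqrt k\,e_M(\mathbf P_{\mathbf U_n}\mid\lambda).$$
Let $n\to\infty$, then $\delta\to0$, then $M\to\infty$. By (9) and (3) we obtain (11). $\square$

### 3.3 Proof of Theorems 2 and 3

As in Durst and Dudley [3], we use classes made of all unions of small cells. We place the cells where the sampling law is not dominated. The class may not depend on $\mathbf U_n$, so we must do this for all $Q\in\mathcal Q_n$ at once and still obtain a Donsker class.

**Step 1: choice of the parameters.**

Let $C$ be as in (2), and put $M_j:=4^j$ for $j\ge1$. If (3), respectively (5), fails, then there is $\eta\in\,]0,1[$ such that, for each $j$,
$$\Pr\Big(e_{CM_j}(\mathbf P_{\mathbf U_n}\mid\lambda)>2CL_j\sqrt{d_n/k_n}\Big)>\eta\quad\text{for infinitely many }n. \tag{12}$$
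For Theorem 2 we take $d_n\equiv1$ and $L_j:=\eta/(2C)$. For Theorem 3 we take $L_j:=2^j$. In both cases we apply (2) with $\theta:=\min(\eta/2,L_1/4)$.

Fix $j$, and take $n=n_j$ satisfying (2) and (12), with $n_j$ increasing in $j$. Write
$$L:=L_j,\quad M:=M_j,\quad s:=k/d,\quad \epsilon:=Ls^{-1/2},\quad p:=\epsilon/M,\quad r:=\lceil4Ck\epsilon\rceil,\quad K:=s^{Cd}.$$
Note that $k\epsilon=Ld\sqrt s$, and that $s\to\infty$ with $n$. We can therefore take $n_j$ so large that
$$s\ge3,\quad \epsilon\le s^{-1/4},\quad r\le5Ck\epsilon,\quad Cs^{-1/16}\log s\le L2^{-j},\quad H:=2\log(2K2^r)\le8Ck\epsilon. \tag{13}$$
The last inequality is possible because $10\log2<8$.

**Step 2: construction of the class.**

With probability at least $\eta/2$, the value $u$ of $\mathbf U_n$ satisfies $e_{CM}(\mathbf P_u\mid\lambda)>2C\epsilon$, and some $Q\in\mathcal Q_n$ satisfies
$$e_C(\mathbf P_u\mid Q)+e_C(Q\mid\mathbf P_u)\le\epsilon/4. \tag{14}$$
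We then say that $Q$ *serves* $u$. Since $e_{CM}(\mathbf P_u\mid\lambda)\le e_C(\mathbf P_u\mid Q)+Ce_M(Q\mid\lambda)$, such a $Q$ has $e_M(Q\mid\lambda)\ge\epsilon$.

Consider any $Q$ that serves some $u$. The positive set of a Hahn decomposition of $Q-M\lambda$ has $Q$-mass at least $\epsilon$. As $Q$ is atomless, this set contains a set $A_Q$ with
$$Q(A_Q)=\epsilon,\qquad\lambda(A_Q)\le p.$$
Split $A_Q$ into $r$ cells of equal $Q$-mass
$$a:=\frac\epsilon r\in\Big[\frac1{5Ck},\frac1{4Ck}\Big].$$
Let $\mathcal C_j$ consist of all unions of cells taken from one and the same $A_Q$, the empty set included. Then $\#\mathcal C_j\le K2^r$. Define
$$\mathcal F^j:=\Big\{\frac{\mathbf 1_S}{L_j\sqrt{d_{n_j}}}:\ S\in\mathcal C_j\Big\},\qquad\mathcal F^{\ge J}:=\bigcup_{j\ge J}\mathcal F^j,\qquad\mathcal F:=\mathcal F^{\ge1}.$$
This class is countable and bounded by $1/L_1$. In the case of Theorem 2 it is a constant multiple of a class of sets.

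**Step 3: the class is $\lambda$-Donsker.**

Let $\Sigma_m:=\sum_{i\le m}\varepsilon_i\delta_{W_i}$, where the $W_i$ are i.i.d. with law $\lambda$ and the $\varepsilon_i$ are independent Rademacher signs. Put $\kappa:=8(C+1)$. We claim that, for all $m\ge1$,
$$\mathbb E\big(\|\Sigma_m\|_{\mathcal C_j}-\kappa d\big)_+\le(1+4\sqrt C)\,2^{-j}L\sqrt{md}. \tag{15}$$
Let $V:=\max_Q\#\{i\le m:W_i\in A_Q\}$, so that $\|\Sigma_m\|_{\mathcal C_j}\le V\le m$.

Suppose first that $m\le ds^{1/8}$. Since $p\le s^{-1/4}$ and $\kappa\ge e$,
$$\Pr(V\ge\kappa d)\le K\Big(\frac{emp}{\kappa d}\Big)^{\kappa d}\le s^{Cd-\kappa d/8}=s^{-d}.$$
The left side of (15) is then at most $m/s\le s^{-15/16}\sqrt{md}$. By (13) this is at most $2^{-j}L\sqrt{md}$.

Suppose now that $m>ds^{1/8}$. We have $\mathbb EV\le\log\mathbb Ee^V\le\log K+2mp$. Given the $W_i$, the maximal inequality for finitely many subgaussian variables gives
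$$\mathbb E_\varepsilon\|\Sigma_m\|_{\mathcal C_j}\le\psi(V),\qquad\psi(v):=\min(v,\sqrt{Hv}).$$
The function $\psi$ is increasing, concave and subadditive. Hence
$$\mathbb E\|\Sigma_m\|_{\mathcal C_j}\le\psi(\log K+2mp)\le\log K+\sqrt{2Hmp}.$$
By (13), $\log K=Cd\log s\le2^{-j}L\sqrt{md}$ and $2Hp\le16CL^2d\,4^{-j}$. This proves (15).

Since $\|\Sigma_m\|_{\mathcal C_j}\le m\wedge\kappa d+(\|\Sigma_m\|_{\mathcal C_j}-\kappa d)_+$, summing (15) over $j$ yields
$$m^{-1/2}\,\mathbb E\|\Sigma_m\|_{\mathcal F^{\ge J}}\le\sup_{j\ge J}\frac{m\wedge\kappa d_{n_j}}{L_j\sqrt{md_{n_j}}}+(1+4\sqrt C)\,2^{1-J}.$$
The supremum is at most $\kappa/(L_1\sqrt m)$ in the case of Theorem 2. It is at most $\sqrt\kappa\,2^{-J}$ in the case of Theorem 3. In both cases the right side vanishes as $m\to\infty$ and then $J\to\infty$.

The complement of $\mathcal F^{\ge J}$ in $\mathcal F$ is finite. Symmetrization and the finite partition criterion [10, Theorems 1.5.4 and 1.5.6] therefore show that $\mathcal F$ is $\lambda$-Donsker.

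**Step 4: failure of (D) and (B).**

Take $n=n_j$ and condition on $\mathbf U_n=u$, where $u$ is served by $Q$. Call a cell $I$ of $A_Q$ *regular* if $a/(2C)\le\mathbf P_u(I)\le2Ca$. Every other cell contributes at least $a/2$ to the left side of (14). So at least $r/2$ cells are regular, and they satisfy
$$\frac1{10C^2k}\le\mathbf P_u(I)\le\frac1{2k}.$$

Consider the regular cells that contain exactly one sample point and no bootstrap draw. Let $N$ be their number and $S\in\mathcal C_j$ their union. A given regular cell $I$ has this property with probability
$$k\mathbf P_u(I)\,\big(1-\mathbf P_u(I)\big)^{k-1}(1-1/k)^k\ge\frac1{10C^2}\cdot\frac12\cdot\frac14.$$
With $c:=1/(320C^2)$ we get $\mathbb EN\ge2cr$. As $N\le r$, it follows that $\Pr(N\ge cr)\ge c$.

Now $\mathbb P_n(S)=N/k$, while $\mathbf P_u(S)\le N/(2k)$ and $\hat{\mathbb P}_n(S)=0$. On $\{N\ge cr\}$, both $|\mathbb G_n(S)|$ and $|\hat{\mathbb G}_n(S)|$ are therefore at least $cr/(2\sqrt k)\ge cL\sqrt d$.

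Put $\phi_J(z):=1\wedge\|z\|_{\mathcal F^{\ge J}}$, which belongs to $BL_1$. Integrating in $u$, we obtain
$$\min\big(\mathbb E\phi_J(\mathbb G_{n_j}),\ \mathbb E\phi_J(\hat{\mathbb G}_{n_j})\big)\ge c^2\eta/2\qquad\text{for all }j\ge J. \tag{16}$$
On the other hand, $0\in\mathcal F$ and $\lambda(f^2)\le4^{-J}/L_1^2$ on $\mathcal F^{\ge J}$. Path continuity gives $\mathbb E\phi_J(\mathbb G_P)\to0$ as $J\to\infty$. Thus (16) rules out both (D) and (B).

**Step 5: bracketing under $\mathrm{Dim}(0)$.**

Suppose that $\#\mathcal Q_n\le K_0$. For each $j$, a single $Q$ then serves $\mathbf U_{n_j}$ with probability at least $\eta/(2K_0)$. Build $\mathcal C_j$ from this $Q$ only, and write $A_j,p_j,r_j$ for the corresponding objects. Steps 3 and 4 remain valid, with $\eta/K_0$ in place of $\eta$ in (16).

We may choose the $n_j$ so that $p_{j+1}\le p_j/2$ and $r_{j+1}>r_j$. The bracket $[\emptyset,\bigcup_{i>j}A_i]$ contains every $\mathcal C_i$ with $i>j$, and has size at most $\sqrt{2p_{j+1}}$. For $\delta>\sqrt{2p_{j+1}}$, the bracketing number of $\bigcup_i\mathcal C_i$ is thus at most $1+\sum_{i\le j}2^{r_i}\le2^{r_j+1}$. It equals $1$ for $\delta>\sqrt{2p_1}$. The bracketing integral is therefore at most
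$$\sum_j\sqrt{2p_j(r_j+1)},$$
which is finite because $p_jr_j\le5CL_1^24^{-j}$. $\square$

### 3.4 Proof of Theorem 4

We use the classical construction of limited independence over finite fields, which goes back at least to Joffe [5].

Discarding finitely many $n$, assume that $s:=k/d\ge2$. Put $\epsilon:=s^{-1/2}$, and let $q\in[s,2s[$ be a power of $2$. Split $[0,1[$ into $q^{2d+1}$ equal intervals, labeled by the pairs $(a,b)\in\mathbb F_q^{2d}\times\mathbb F_q$. For $u\in\mathbb F_q^{2d}$, let $\nu_u$ be uniform on the union of the intervals with $b=\langle u,a\rangle$. Set
$$\mathbf P_u:=(1-\epsilon)\lambda+\epsilon\nu_u,$$
and take $\mathbf U_n$ uniform on $\mathbb F_q^{2d}$. The space $E$ is the disjoint union over $n$ of these finite sets.

Condition (1) holds because $\epsilon\to0$. Assumption $\mathrm{Dim}(d_n)$ holds because $q^{2d}\le s^{4d}$. Since $\nu_u$ has density $q$ on a set of measure $1/q\le\epsilon^2$,
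$$e_M(\mathbf P_u\mid\lambda)=\frac{(1-\epsilon+\epsilon q-M)_+}{q}\sim\epsilon.$$

It remains to prove (11). Draw $d$ points from $\nu_{\mathbf U_n}$. Their labels $a_1,\dots,a_d$ are i.i.d., uniform and independent of $\mathbf U_n$. They are linearly dependent with probability at most $\sum_{i<d}q^{i-2d}\le q^{-d}$. Given linearly independent labels, the values $\langle\mathbf U_n,a_i\rangle$ are i.i.d. and uniform. The unconditional law of the $d$ points is thus within $q^{-d}$ of $\lambda^{\otimes d}$ in total variation, so that
$$\mathbb ER_d(\nu_{\mathbf U_n},\mathcal F_\delta)\le R_d(\lambda,\mathcal F_\delta)+2dq^{-d}.$$

In a $\mathbf P_u$-sample of size $k$, the number $N$ of points drawn from $\nu_u$ is binomial$(k,\epsilon)$. Split these points into $\lceil N/d\rceil$ groups of size at most $d$. Since $\mathbb E\lceil N/d\rceil\le2\sqrt s$, we obtain
$$\frac{\mathbb ER_k(\mathbf P_{\mathbf U_n},\mathcal F_\delta)}{\sqrt k}\le\frac{R_k(\lambda,\mathcal F_\delta)}{\sqrt k}+2\,\frac{R_d(\lambda,\mathcal F_\delta)}{\sqrt d}+4\sqrt d\,q^{-d}.$$
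As $d\to\infty$, (9) gives (11), and Lemma 3.2 applies. $\square$

## 4 Proofs related to Section 2

### 4.1 Proof of Proposition 2.1

Put $V_n:=1-\mathbf U_n$, which is Beta$(k+1,n-k)$. Then $(nV_n-k)/\sqrt k$ is asymptotically standard Gaussian. We write $\Phi$ for the limit distribution function.

For $v\le v'$ we have $v\mathbf P_{1-v}\le v'\mathbf P_{1-v'}$. The total variation distance between these two laws is thus at most $1-v/v'$. Hence $\mathrm{Dim}(0)$ holds with $C=1$: take the laws $\mathbf P_{1-v_n(t)}$ with $t\in(\theta/4)\mathbb Z\cap[-\tau,\tau]$, where $\tau=\tau(\theta)$ is large.

By Theorems 1 and 2, it remains to show that (3) and (6) are equivalent. For $v\le v'\le2v$, the same inequality between measures gives
$$e_{2M}(\mathbf P_{1-v}\mid\lambda)\le2e_M(\mathbf P_{1-v'}\mid\lambda).$$
The event $\{v_n(t)/2\le V_n\le v_n(t)\}$ has limiting probability $\Phi(t)$, which is arbitrarily close to $1$. So (6) implies (3). The event $\{v_n(t)\le V_n\le2v_n(t)\}$ has limiting probability $1-\Phi(t)>0$. So if (6) fails for some $t$, then (3) fails. $\square$

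### 4.2 Proof of the example and of Corollary 1

In the example, $\mathbf P_{1-v}$ is the law of $vZ+N$, which tends to $P$ in total variation. Also $v_n(t)\sim k/n$.

For uniform $N$, this law has density at most $1$ and gives mass $v/2$ to the complement of $[0,1]$. Thus $e_M(\mathbf P_{1-v}\mid P)=v/2$, and (6) reads $k^{3/2}/n\to0$.

For Gaussian $N$, the likelihood ratio is $\mathbb E\exp(vZx-v^2Z^2/2)$. It lies between $e^{-1/2}\sinh(vx)/(vx)$ and $e^{v|x|}$. Hence, for a constant $a_M$,
$$\Pr\big(|N|>a_M/v\big)\le e_M(\mathbf P_{1-v}\mid P)\le\Pr\big(|N|>v^{-1}\log M-1\big).$$
So (6) holds exactly when $(k/n)^2\log k=O(1)$, that is, when $k=O(n/\sqrt{\log n})$.

For Corollary 1, put $\rho(v):=\sup\{k_n^{-1/4}:\ k_n/(2n)\le v\}$. This function is nondecreasing and tends to $0$ with $v$. Given $1-U=v$, let $X=-v$ with probability $\rho(v)$, and let $X$ be uniform on $[0,1]$ otherwise. The law of $X$ is atomless, and $\mathbf P_u$ tends in total variation to the uniform law $P$.

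Take $\lambda:=(\mathbf P_0+P)/2$. Then $\lambda([-v,0])=(v/2)\,\mathbf P_{1-v}([-v,0])$, so for $v\le1/M$,
$$e_M(\mathbf P_{1-v}\mid\lambda)\ge\tfrac12\mathbf P_{1-v}([-v,0])\ge\tfrac14\rho(v/2).$$
At $v=v_n(t)$ this is at least $k^{-1/4}/4$, so (6) fails. Finally $P\le2\lambda$ and $\mathbf P_u\le2\lambda/(1-u)$, so (4) passes to all these laws. $\square$

### 4.3 Proof of Proposition 2.2

Put $g(t):=\log\ell(e^t)$, so that $g'(t)\to0$. For large $t$,
$$\frac{d\mathbf P_t}{dP}(x)=\Big(1-\frac{g'(t+x)}\alpha\Big)e^{g(t+x)-g(t)},\qquad x>0.$$
By Scheffé's lemma $\mathbf P_t\to P$ in total variation, which gives (1).

Let $t_n:=\log y_n$. Since $n\bar F(Y_{n-k:n})/k\to1$ in probability, we have $\mathbf U_n-t_n\to0$ in probability. Write $h_n(x):=g(t_n+x)-g(t_n)$, whose Lipschitz constant on $[0,\infty[$ tends to $0$. For large $n$ and all $|t-t_n|\le1$,
$$\tfrac12e^{h_n}\le\frac{d\mathbf P_t}{dP}\le2e^{h_n}. \tag{17}$$
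Hence $\mathrm{Dim}(0)$ holds with $\mathcal Q_n=\{\mathbf P_{t_n}\}$ and $C=4$.

Put $x_n:=(\log k)/(2\alpha)$ and $\Lambda_n:=\max_{[0,x_n]}h_n$. Condition (8) says that $(\Lambda_n)$ is bounded. We show that this is equivalent to (3). Below, $|t-t_n|\le1$.

Suppose that $\Lambda_n\le\Lambda$, and put $M:=2e^{\Lambda+1}$. For fixed $a>0$ and large $n$, we have $h_n\le\Lambda+1$ on $[0,x_n+a]$. By (17),
$$e_M(\mathbf P_t\mid P)\le4\mathbf P_{t_n}(]x_n+a,\infty[)=4e^{h_n(x_n+a)-\alpha(x_n+a)}\le4e^{\Lambda+1-\alpha a}k^{-1/2}.$$
Since $a$ is arbitrary, (3) holds.

Suppose instead that $\Lambda_n\to\infty$ along a subsequence. Let $I$ be the unit interval starting at a maximizer of $h_n$ on $[0,x_n]$. Then $P(I)\ge(1-e^{-\alpha})k^{-1/2}$, and $h_n\ge\Lambda_n-1$ on $I$ for large $n$. For every $M$, along the subsequence,
$$\sqrt k\,e_M(\mathbf P_t\mid P)\ge\big(\tfrac12e^{\Lambda_n-1}-M\big)_+(1-e^{-\alpha})\to\infty.$$
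So (3) fails. Theorems 1 and 2 conclude the proof. $\square$

### 4.4 Proof of Proposition 2.3

We restrict the fine digits of $\log Y$ to quadratic residues. Subtracting a threshold whose digits are restricted in the same way makes the digits nearly uniform again.

**Lemma 4.1** *Let $p\equiv3\pmod4$ be prime, and let $\mathcal R$ be the set of nonzero squares modulo $p$. Let $\zeta_0,\dots,\zeta_n$ be independent. Assume that $\zeta_0$ is uniform on $\mathcal R$, and that every other $\zeta_i$ is uniform on $\mathcal R$ or on $\mathbb Z_p$. Then $(\zeta_i-\zeta_0)_{1\le i\le n}$ is within $(3^{n+1}/p)^{1/2}$ of the uniform law on $\mathbb Z_p^n$ in total variation.*

**Proof:** A variable that is uniform on $\mathbb Z_p$ gives an independent uniform coordinate. We may thus assume that all the $\zeta_i$ are uniform on $\mathcal R$.

The set $\mathcal R$ is Paley's difference set [7]: it has $\sigma=(p-1)/2$ elements, and two distinct translates of it share $(p-3)/4$ elements. If $\mu$ is the law under study, then
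$$p^n\sum_x\mu(x)^2=\frac1{\sigma^2}\sum_{z,z'\in\mathcal R}\Big(\frac{p\,\#[(\mathcal R-z)\cap(\mathcal R-z')]}{\sigma^2}\Big)^n\le\frac{(p/\sigma)^n}\sigma+1,$$
because $p(p-3)\le(p-1)^2$. As $\sigma\ge p/3$, the chi-square divergence of $\mu$ from the uniform law is at most $3^{n+1}/p$. The Cauchy–Schwarz inequality concludes. $\square$

**Step 1: construction of the law.**

Put $a_n:=\lfloor\frac12\log(n/k_n)\rfloor$, which tends to infinity. Choose primes $7\le p_1<p_2<\cdots$, all congruent to $3$ modulo $4$, such that
$$p_j\ge4^{j+n}\quad\text{for each of the finitely many $n$ with }a_n\le j. \tag{18}$$
Let $w_0:=1$ and $w_j:=1/(p_1\cdots p_j)$. The $j$-th *digit* of a real number $x$ is $\lfloor x/w_j\rfloor$ modulo $p_j$. For each integer $a\ge0$, split $[a,a+1[$ into *blocks* of length $w_a$.

Let $W$ be standard exponential, and put $A:=\lfloor W\rfloor$. Independently of $W$ and of each other, draw $\zeta_j\in\{1,\dots,p_j-2\}$ uniformly among the nonzero squares modulo $p_j$. Set $Y:=e^T$, where
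$$T:=w_A\lfloor W/w_A\rfloor+\sum_{j>A}\zeta_jw_j.$$
The law of $T$ is atomless. It is carried by the Lebesgue-null set of reals whose digits are eventually all nonzero squares.

The variables $T$ and $W$ lie in the same block. Hence $G(t):=\Pr(T>t)$ equals $e^{-t}$ at the endpoints of blocks, and $e^tG(t)=1+O(w_{\lfloor t\rfloor})$. Since $p_j\to\infty$, this gives the stated expansion of $\bar F$.

**Step 2: a total variation estimate.**

Let $\Omega_n:=\{\mathbf U_n\ge a_n\}$. We have $\mathbb EG(\mathbf U_n)=(k+1)/(n+1)$ and $G(a_n)\ge\sqrt{k/n}$. Markov's inequality thus gives $\Pr(\Omega_n)\to1$. We claim that
$$\big\|\,\mathbb E(\mathbf P_{\mathbf U_n}^{\otimes n}\mid\Omega_n)-P^{\otimes n}\big\|_{TV}=O\big((3/4)^{n/2}\big). \tag{19}$$

Take $n$ so large that $a_n\ge1$. Condition on $\mathbf U_n$ lying in a block $[b,b+w[\,\subset[a,a+1[$, where $a\ge a_n$. By (18), $w=w_a\le4^{-n}$. Write $\mathbf U_n=b+V_0$. Given $\mathbf U_n$, draw $T_1,\dots,T_n$ independently from the law of $T$ given $T>\mathbf U_n$. We must study the law of $(T_i-\mathbf U_n)_{1\le i\le n}$.

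We first make three replacements. Each costs $O(nw)$ in total variation, with an absolute constant.

* The density of $\mathbf U_n$ with respect to the law of $T$ is proportional to $G^k(1-G)^{n-k-1}$. As $G\le1/e$ on the block, this density varies there by a factor of at most $e^{nw}$. We may thus give $V_0$ independent digits $j>a$, uniform on the nonzero squares.
* We may draw the $T_i$ from the law of $T$ given $T\ge b+w$, independently of $V_0$. Then $T_i=b+wN_i+V_i$ with $V_i\in[0,w[$, and $\Pr(N_i=l)=(1-e^{-w})e^{-w(l-1)}$ for $l\ge1$.
* Put $A_i:=\lfloor T_i\rfloor$, which is a function of $N_i$. The exponential density varies by a factor $e^w$ on an interval of length $w$. Given $N_i$, we may thus take the digits $a<j\le A_i$ of $V_i$ independent and uniform on $\mathbb Z_{p_j}$. Its later digits are independent and uniform on the nonzero squares.

After these replacements, $N=(N_i)$ and $V=(V_i)_{0\le i\le n}$ are conditionally independent given $(A_i)$. Moreover
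$$T_i-\mathbf U_n=w\big(N_i-\mathbf 1_{\{V_i<V_0\}}\big)+\Delta_i,\qquad\Delta_i:=(V_i-V_0)\bmod w.$$

We next remove the indicators. Given $A_i$, the mass function of $N_i$ is decreasing on an interval of integers. Its total variation distance to its unit shift is therefore its largest value. The average of that value over $A_i$ is
$$\sum_{a'\ge a}\max_l\Pr(N_i=l,\ A_i=a')\le w\Big(1+\sum_{h\ge0}e^{-h}\Big)\le3w.$$
Conditioning on $(A_i)$ and $V$, we see that deleting the indicators costs at most $3nw$.

Now condition on $N$. For $j>a$, the $j$-th digit of $\Delta_i$ equals, modulo $p_j$, the difference of the $j$-th digits of $V_i$ and $V_0$, minus a borrow. The borrow depends only on their digits of index greater than $j$, and so do the later digits of $\Delta_i$.

Given all digits of $V$ of index greater than $j$, Lemma 4.1 therefore applies. With (18), it shows that the $j$-th digits of $\Delta_1,\dots,\Delta_n$ are jointly within $\sqrt3\,2^{-j}(3/4)^{n/2}$ of uniform. Add these errors for $j=J,J-1,\dots,a+1$, and let $J\to\infty$. The digits generate the Borel sets, so $(\Delta_i)$ is within $\sqrt3\,(3/4)^{n/2}$ of the uniform law on $[0,w[^n$.

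Finally, the sum of $wN_i$ and an independent uniform variable on $[0,w[$ is within $O(w)$ of $P$. All these bounds are uniform in the block, which proves (19).

**Step 3: conclusion.**

Assertion 1 follows from (19) by keeping the first $k$ coordinates.

Let $\mathcal F$ be admissible. By Jensen's inequality, $\|\mathbf P_u-P\|_{\mathcal F}$ is at most the expected distance from $P$ of the empirical measure of $n$ draws from $\mathbf P_u$. For draws from $P$, this expectation is $O(n^{-1/2})$, by (9), symmetrization and total boundedness. Hence (19) gives
$$\mathbb E\big(\|\mathbf P_{\mathbf U_n}-P\|_{\mathcal F}\mid\Omega_n\big)=O(n^{-1/2})=o(k^{-1/2}).$$
This proves the last claim of assertion 2. Applied to a single indicator, it also proves (1). Using (19) once more,
$$\mathbb E\big(R_k(\mathbf P_{\mathbf U_n},\mathcal F_\delta)\mid\Omega_n\big)\le R_k(P,\mathcal F_\delta)+O\big(k(3/4)^{n/2}\big).$$
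With (9) this yields (11), and Lemma 3.2 gives (D) and (B).

For assertion 3, the countably many singular laws $\mathbf P_{t_n}$ are carried by one Borel set $S_0$ with $P(S_0)=0$. Let $\mathcal F$ consist of the sets $S_0\cap I$, where $I$ is a finite union of intervals with rational endpoints. This class is countable, and it is $P$-Donsker because all its members lie in one null set.

Almost surely, the atoms of $\mathbb P_n^{loc}$ belong to $S_0$. Since $\mathbf P_{t_n}$ is atomless, they are covered by members of $\mathcal F$ with arbitrarily small $\mathbf P_{t_n}$-mass and with zero $P$-mass. Both norms therefore equal $1$. $\square$
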